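# Recovering the spectrum of a random unitary matrix from its recurrence times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a Haar distributed $N\times N$ unitary matrix and fix $0<\epsilon<1$. An integer $n\ge 1$ is a strong return time if all the eigenvalues of $U^n$ lie on the arc of length $2\pi\epsilon$ centred at $1$. We ask how many of these times must be observed in order to find the eigenvalues of $U$. The answer is asymptotically $N$, whatever the value of $\epsilon$. With probability tending to one as $N\to\infty$, the first $N+\sqrt N(\ln N)^{30}$ return times determine every eigenvalue, up to complex conjugation and an exponentially small error. From the first $N-\sqrt N(\ln N)^{30}$ return times, no method locates a positive proportion of the eigenvalues to within $o(1/N)$. For $\epsilon<1/e$, it is also at this threshold that it becomes possible to confine the next return to a list of subexponential size. The same results hold for independent uniform eigenvalues, that is, for random Bohr sets.

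## 1. Overview and main results

Marchal [1] studied the times at which the powers of a large random unitary matrix come back close to the identity. He argued that the wait for such a return should be memoryless. Once the matrix has been drawn, however, the evolution is deterministic, so the returns must eventually reveal the matrix that produces them. This article determines when that happens. We consider integer times only, the window $\epsilon\in(0,1)$ is fixed, and $N\to\infty$. Put
$$\Delta_N=\sqrt N(\ln N)^{30}.$$

Section 2 sets up the problem and recalls related work. Section 3 shows that the early return times satisfy no short linear relation. The main results, which hold with probability tending to one, are the following.

- **Theorem 4.1.** Let $k\le N-\Delta_N$ and $1/N\le\delta<1$. Suppose that the first $k$ return times are used, in any way, to choose at most $3N$ arcs covering a fraction at most $\delta$ of the circle. Then these arcs contain at most $4N/\ln(1/\delta)$ eigenvalues.
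- **Theorem 5.1.** Let $k\ge N+\Delta_N$. Every point of the circle that comes back into the window at each of the first $k$ return times is exponentially close to an eigenvalue, to the conjugate of an eigenvalue, or to a root of unity of order at most $1/(1-\epsilon)$. The spectrum can therefore be read off, up to conjugation of each eigenvalue.
- **Theorem 6.1.** For $N+\Delta_N\le k\le 3N/2$ and any fixed $\gamma>0$, the first $k$ return times yield a list of at most $e^{\gamma N}$ integers containing the next one. For $k\le N-\Delta_N$ this is impossible if $\epsilon<1/e$ and $\gamma<\ln(1/\epsilon)-1$.

Both sides of the threshold use one estimate on the Fourier coefficients of random products, Proposition 4.1, which is proved in the appendix. Theorem 5.1 also needs an entropy argument based on exponentially small displacements of the eigenvalues.

## 2. Return times and the reconstruction problem

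### 2.1 Definitions and a heuristic count

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|y\|$ be the distance from $y$ to the nearest integer, and write $\mathrm e(y)=e^{2\pi i y}$. We denote by $|\cdot|$ both Lebesgue measure and cardinality. List the eigenvalues of $U$ in random order as $\mathrm e(X_1),\dots,\mathrm e(X_N)$. The density of $(X_l)$ on $\mathbb T^N$ is
$$\varrho(y)=\frac1{N!}\prod_{i<j}|\mathrm e(y_i)-\mathrm e(y_j)|^2 .$$

Let $I=[-\epsilon/2,\epsilon/2]\subset\mathbb T$. As in [1, Section 8.1], an integer $n\ge1$ is a **return** if $nX_l\in I$ for all $l$. By Dirichlet's theorem there are infinitely many returns $n_1<n_2<\cdots$. For a finite set $A$ of integers define
$$S(A)=\{\beta\in\mathbb T:\ n\beta\in I\text{ for all }n\in A\},\qquad S_k=S(\{n_1,\dots,n_k\}).$$
Thus $S_k$ is the set of angles not yet excluded after $k$ returns. It contains all the points $\pm X_l$. The signs can never be recovered, since replacing $X_l$ by $-X_l$ changes no return. The set $S_k$ also contains $0$, and for wide windows some other rationals, such as $1/3$ when $\epsilon\ge2/3$.

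The threshold can be guessed as follows. Returns are spaced by about $\epsilon^{-N}$, so roughly $\epsilon^{-N}$ angles can be distinguished on this time scale. If every return spared a fraction $\epsilon$ of the wrong angles, $\epsilon^{k-N}$ of them would survive $k$ returns. This is only a heuristic. The returns are dependent, and for $k>N$ the supposed survival probability $\epsilon^k$ falls below the probability that the given angle really is an eigenangle at this resolution.

### 2.2 Related results

The works [1, 3, 4] on quantum recurrence estimate the size of return times. The reconstruction results known to us use infinitely many times. Winkler [5] and Bulinski and Fish [6] recover a group rotation from a complete set of return times, up to the symmetries of the window. Bíró, Deshouillers and Sós [7] and Bíró and Sós [8] construct infinite sequences of good approximation denominators that characterize a given finitely generated subgroup of $\mathbb T$. We know of no earlier determination of the number of returns needed as the dimension grows.

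The closest high-dimensional result concerns Haar random lattices in $\mathbb R^n$. Extending work of Rogers and Schmidt, Klartag [9] proved that their points, counted up to sign, are nearly Poisson in sets of volume $cn$, and observed that this fails at volume $n$. His proof uses Siegel–Rogers integration formulas, which are not available for a fixed window. In the hidden number problem [10] a frequency is also recovered from approximate multiples, but the multipliers are independent and uniform. Here they are consecutive and are chosen by the frequencies themselves. Abrupt transitions of the type we find are called all-or-nothing phenomena in statistics [11].

### 2.3 Bounds from Toeplitz determinants

**Lemma 2.1.**

1. For bounded measurable $\phi\ge0$ and $i\le N$, we have $\mathbb E\prod_{l\le i}\phi(X_l)\le(\int\phi)^i$. In particular, the probability that all elements of $A$ are returns is at most $|S(A)|^N$.
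2. An integer $n\ge N$ is a return with probability $\epsilon^N$.
3. The conditional density of $X_i$ given $X_1,\dots,X_{i-1}$ is at most $2N$.
4. $\|\partial_l\varrho\|_1\le2\pi N$ for every $l$.

*Proof.* Heine's identity gives $\mathbb E\prod_l(1+u\phi(X_l))=\det(\mathrm{Id}+u\,\mathsf T(\phi))$, where $\mathsf T(\phi)$ is the $N\times N$ Toeplitz matrix with symbol $\phi$. Its eigenvalues are nonnegative and have mean $\int\phi$. Comparing coefficients of $u^i$ and applying Maclaurin's inequality proves (1).

For $n\ge N$ the Toeplitz matrix of $\mathbf 1_I(n\,\cdot)$ is $\epsilon\,\mathrm{Id}$, which gives (2); see also [1, 2].

In each variable, $\varrho$ and its marginals are nonnegative trigonometric polynomials of degree less than $N$. The Fourier coefficients of a probability density have modulus at most one, which gives (3). Bernstein's inequality in $L^1$ gives (4). $\square$

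Nothing else about $\varrho$ will be used. These four properties are obvious for independent uniform $X_l$, so **all our theorems also hold in that model**.

### 2.4 Parameters and polynomial majorants

Throughout, $N$ is large, and "w.h.p." means with probability tending to one. Positive constants $c$ and implied constants may depend on $\epsilon$, and in Section 5 on a parameter $\eta$. Set
$$\lambda=\lceil\ln N\rceil,\qquad M_*=\lceil\sqrt N\rceil,\qquad H=N^9,\qquad k_0=N-M_*\lambda^6 .$$
Let $T_0$ be the largest multiple of $N^3$ not exceeding $N\epsilon^{-N}/4$, and let $T=8T_0$. Then $T\epsilon^N\le 2N$ and $T\epsilon^N\sim2N$. Fix a prime $Q$ with
$$NT_0/\lambda^6\le Q\le2NT_0/\lambda^6 .$$

If $\phi:\mathbb T\to[0,1]$ is $N^4$-Lipschitz, its Fejér mean of order $H$ is within $O(N^{-5}\ln N)$ of it. Hence some trigonometric polynomial of degree at most $H$ lies between $\phi$ and $\phi+N^{-4}$. In particular, for every arc $J$ there is such a polynomial $F_J$ satisfying:

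- $0\le F_J\le1+N^{-4}$ everywhere;
- $F_J\ge1$ within distance $N^{-4}$ of $J$;
- $F_J\le N^{-4}$ beyond distance $2N^{-4}$ from $J$.

We write $F=F_I$, so that $\int F=\epsilon+O(N^{-4})$.

A probability density $f(y)=\sum_{|h|\le H}c_h\mathrm e(hy)$ is **admissible** if $\|f-\epsilon^{-1}\mathbf 1_I\|_1\le N^{-1/2}$. For instance $F/\int F$ is admissible. There is a constant $\kappa\in[1/2,1)$ such that every admissible density satisfies
$$c_0=1,\qquad c_h=\frac{\sin\pi\epsilon h}{\pi\epsilon h}+O(N^{-1/2})\quad\text{and}\quad |c_h|\le\kappa\quad(h\ne0).\tag{2.1}$$
For an integer vector $\xi$ we put $c_\xi=\prod_ic_{\xi_i}$, with $c_h=0$ for $|h|>H$.

## 3. Short relations between return times

### 3.1 Absence of short relations

The following geometric fact will be used twice.

**Lemma 3.1.** Let $q\ge1$ be an integer, $\xi\in\mathbb Z^s$ and $y\in\mathbb T$. Let $Y$ be uniform on $I^s$, and choose $V$ uniformly among the $q$ solutions of $qV=y+\xi\cdot Y$. If $V\in I$ almost surely, then either $\xi=0$ and $q\le1/(1-\epsilon)$, or $q=\|\xi\|_1=1$ and $y=0$.

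*Proof.* The support of $y+\xi\cdot Y$ is a closed arc $J$ centred at $y$, of length $\min(1,\epsilon\|\xi\|_1)$. The support of $V$ is $\{v:qv\in J\}$. If it lies in $I$, then $J$ is disjoint from $q(\mathbb T\setminus I)$. The latter set is the whole circle if $q(1-\epsilon)>1$, and has length $q(1-\epsilon)$ otherwise. Therefore $q(1-\epsilon)+\epsilon\|\xi\|_1\le1$, which leaves the two stated cases. In the second, $y+I\subset I$ forces $y=0$. $\square$

Let $s_0=2M_*\lambda^3$. A set of integers $A\subset[1,T]$ is **free** if it satisfies no relation $\sum_{n\in A}\xi_nn=m$ with integers $|\xi_n|,|m|\le H^3$ and with between $1$ and $s_0$ nonzero coefficients $\xi_n$. If $A$ is free, $|A|\le s_0$, and $\Psi$ is a trigonometric polynomial of degree at most $H$, then
$$\int\prod_{n\in A}\Psi(n\beta)\,d\beta=\Big(\int\Psi\Big)^{|A|}.\tag{3.1}$$
As in Schmidt's sieve (see [9]), we count only sets that barely fail to be independent.

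**Lemma 3.2.** The expected number of minimal non-free sets of returns in $[1,T]$ is at most $e^{-cN}$. In particular, w.h.p. the returns in $[1,T]$ form a free set.

*Proof.* A minimal non-free set $A=\{z_1,\dots,z_s\}$ has $s\le s_0$ and satisfies a relation involving all its elements. There are at most $(2H^3+1)^{s+1}T^{s-1}$ such sets of size $s$. We claim that each satisfies
$$|S(A)|\le(1-c)\epsilon^{s-1}.\tag{3.2}$$
By Lemma 2.1(1), the expectation is then at most $e^{O(s_0\lambda)}(1-c)^N$, as required.

With $f=F/\int F$ we have
$$|S(A)|\le\int\prod_i F(z_i\beta)\,d\beta=(1+o(1))\,\epsilon^s\sum_{\xi\cdot z=0,\ \|\xi\|_\infty\le H}c_\xi .$$
If only $\xi=0$ occurs, (3.2) follows. Two non-proportional vectors cannot occur, because eliminating one coordinate would give a relation on a proper subset with coefficients at most $2H^2$.

In the remaining case the sum is $\sum_{h\in\mathbb Z}c_{h\zeta}$, where $\zeta$ is primitive, has no zero entry, and satisfies $\zeta\cdot z=0$. Since the $z_i$ are positive and distinct, $s\ge2$ and $\|\zeta\|_1\ge3$. The sum is the density at $0$ of $\sum_i\zeta_iY_i'$, where the $Y'_i$ are independent with density $f$. It suffices to find a partial sum whose density is everywhere at most $(1-c)/\epsilon$. We may assume that $q=\zeta_1=\max_i|\zeta_i|$.

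If $q\ge2/(1-\epsilon)$, we keep only $qY'_1$. Its density is an average of $f$ over $q$ equally spaced points, hence at most $(\epsilon+1/q+o(1))/\epsilon$.

If $q<2/(1-\epsilon)$, we keep the first $\min(s,3)$ terms and write their coefficients as $(q,-\xi)$. In the notation of Lemma 3.1, their sum has density $\epsilon^{-1}\mathbb P(V\in I)+o(1)$ at $y$, uniformly in $y$. This follows from the admissibility and boundedness of $f$. Here $\xi\neq0$ and $(q,\|\xi\|_1)\ne(1,1)$, so $\mathbb P(V\in I)<1$. This probability is continuous in $y$, and the pair $(q,\xi)$ ranges over a fixed finite set. Compactness gives (3.2). $\square$

### 3.2 Counting returns

**Lemma 3.3.** If $T'\le T$ and $T'\epsilon^N\to\infty$, then the number of returns in $[1,T']$, divided by $T'\epsilon^N$, tends to $1$ in probability.

*Proof.* W.h.p. no $n\le H^3$ is a return. Let $W$ count the returns in $(H^3,T']$, so that $\mathbb EW\sim T'\epsilon^N$. A pair in this range is either free or minimal non-free. By (3.1), a free pair consists of returns with probability at most $(1+o(1))\epsilon^{2N}$. With Lemma 3.2 this gives $\mathbb E\,W(W-1)\le(1+o(1))(\mathbb EW)^2$, and Chebyshev's inequality applies. $\square$

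A return $n\le T$ is **marginal for $l$** if $nX_l$ is within $T/Q$ of an endpoint of $I$.

**Lemma 3.4.** W.h.p., for every $l$, fewer than $D=\lambda^7$ returns are marginal for $l$.

*Proof.* Let $A$ be free with $|A|=D$. Let $S'$ be the set of $\beta$ such that $n\beta$ is within $T/Q$ of an endpoint of $I$ for all $n\in A$. Since $T/Q\le8\lambda^6/N$, equation (3.1) gives
$$|S'|\le v':=(33\lambda^6/N)^D,\qquad |S(A)|\le v:=\Big(\int F\Big)^D.$$
Apply Lemma 2.1(1) to $\mathbf 1_{S(A)}+u\mathbf 1_{S'}$ with $u=v/(Nv')$. The probability that all $X_l$ lie in $S(A)$ and at least one lies in $S'$ is at most
$$u^{-1}(v+uv')^N\le eNv'v^{N-1}.$$
Summing over at most $T^D/D!$ sets gives at most $3N(66\lambda^6/\epsilon)^D/D!=o(1)$. Non-free sets are excluded by Lemma 3.2. $\square$

## 4. Fewer than $N$ returns: the eigenvalues cannot be located

### 4.1 A general estimate for random products

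Let $\Gamma$ be $\mathbb Z$ or $\mathbb Z/Q\mathbb Z$. Let $1\le M\le M_*$ be an integer, put $w=M\lambda^3$, and let $f$ be admissible with coefficients $c_h$. Consider random elements $z_1,\dots,z_j$ of $\Gamma$, with $1\le j\le N$, such that
$$\mathbb P(hz_i=m\mid z_1,\dots,z_{i-1})\le p\qquad(m\in\Gamma,\ 0<|h|\le2H),\tag{4.1}$$
where $\epsilon^{2N}\le p\le\epsilon^{N/2}$.

Fix a finitely supported function $a_0:\Gamma\to\mathbb C$ and a set $\Sigma\subset\Gamma$ with $|\Sigma|\le3e^w$. Assume that $|a_0|\le1$ everywhere and $|a_0|\le\kappa^w$ outside $\Sigma$. Define
$$a_i(m)=\sum_{|h|\le H}c_h\,a_{i-1}(m-hz_i).\tag{4.2}$$

We compare $a_i$ with the part coming from sparse combinations of the $z_i$. Let $\Xi_i$ be the set of integer vectors in $[-H,H]^i$ with at most $w$ nonzero entries, and put
$$\tilde a_i(m)=\sum_{\substack{(m_0,\xi)\in\Sigma\times\Xi_i\\ m_0+\xi\cdot z=m}}c_\xi\,a_0(m_0).$$
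We call $z$ **spread** if the map $(m_0,\xi)\mapsto m_0+\xi\cdot z$ is injective on $\Sigma\times\Xi_j$. Each of these sums then has at most one term.

**Proposition 4.1.** For $N$ large in terms of $\epsilon$, the probability that the following three statements all hold is at most $e^{-M^2\lambda^4}$:

- (a) $z$ is spread;
- (b) $p\sum_m|a_i(m)|^2\le e^{-M\lambda^5}$ for all $0\le i<j$;
- (c) $\|a_j-\tilde a_j\|_\infty>N^{-20}$.

The proof is in Appendix A. We apply the proposition first with the $z_i$ representing times, and in Section 5 with the $z_i$ representing eigenangles.

### 4.2 The surviving angles are spread over the circle

Take $f=F/\int F$. A set $A$ is **flat** if the Fourier coefficients of $\Phi_A(\beta)=\prod_{n\in A}f(n\beta)$ satisfy
$$|\widehat\Phi_A(m)-\mathbf 1_{m=0}|\le N^{-20}\qquad(|m|\le H).$$

**Proposition 4.2.** W.h.p. every set of at most $k_0$ returns in $[1,T]$ is flat.

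*Proof.* By Lemma 3.2 it is enough to exclude free sets that are non-flat and whose proper subsets are all flat. Let $A=\{z_1,\dots,z_j\}$ be such a set, with $1\le j\le k_0$.

In Proposition 4.1 take $\Gamma=\mathbb Z$, $M=M_*$, $a_0=\mathbf 1_{\{0\}}$, $\Sigma=[-H,H]\cap\mathbb Z$ and $p=1/T$. Then $a_i$ is the sequence of Fourier coefficients of $\Phi_i=\Phi_{\{z_1,\dots,z_i\}}$. Freeness gives (a). Consequently $\tilde a_j=a_0$ on $\Sigma$, and non-flatness gives (c). For $i<j$, flatness gives $\int\Phi_i\le2$, so
$$p\int\Phi_i^2\le 2\|f\|_\infty^i/T\le\epsilon^{N-k_0}\le e^{-M_*\lambda^5}.$$
This is (b).

Applying the proposition to independent uniform elements of $[1,T]$, we see that there are at most $T^je^{-N\lambda^4}$ such sets of size $j$. Each has $|S(A)|\le(\int F)^{j-1}\int\Phi_{j-1}\le3\epsilon^{j-1}$. The expected number that consist of returns is therefore at most
$$\sum_{j\le k_0}(2N)^j(3/\epsilon)^Ne^{-N\lambda^4}=o(1).\qquad\square$$

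Let $A\subset[1,T]$ be flat with $|A|=k\le N$. Integrating $F_J\Phi_A$ shows that for every arc $J$, including $J=\mathbb T$,
$$|S(A)\cap J|\le\epsilon^k\big(|J|+O(N^{-3})\big).\tag{4.3}$$
Moreover, $\prod_{n\in A}F(n\beta)\ge1$ within distance $N^{-4}/T$ of $S(A)$, so
$$\big|\{\beta:\operatorname{dist}(\beta,S(A))\le N^{-4}/T\}\big|\le2\epsilon^k.\tag{4.4}$$

### 4.3 Every estimator fails

**Theorem 4.1.** Fix $\epsilon\in(0,1)$. Let $k\le N-\Delta_N$ and $1/N\le\delta<1$, both possibly depending on $N$. Let $G$ be any map assigning to each set of $k$ integers a union of at most $3N$ arcs of $\mathbb T$, of total length at most $\delta$. Then w.h.p.
$$\big|\{l:\ X_l\in G(\{n_1,\dots,n_k\})\}\big|\le\frac{4N}{\ln(1/\delta)} .$$

*Proof.* By Lemma 3.3 and Proposition 4.2, w.h.p. $\{n_1,\dots,n_k\}$ is a flat subset of $[1,T]$. Fix such a set $A$. Let $\phi$ equal $1/\delta$ on $S(A)\cap G(A)$, equal $1$ on the rest of $S(A)$, and vanish elsewhere. By (4.3), $\int\phi\le4\epsilon^k$.

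If $A$ consists of returns and $G(A)$ contains more than $4N/\ln(1/\delta)$ of the $X_l$, then $\prod_l\phi(X_l)\ge e^{4N}$. By Lemma 2.1(1) this has probability at most $e^{-4N}4^N\epsilon^{kN}$. Since $\binom Tk\epsilon^{kN}\le e^{2N}$, the sum over $A$ is at most $(4e^{-2})^N$. $\square$

In particular, given any $N$ guesses based on these returns, only $o(N)$ eigenangles lie within $o(1/N)$ of a guess or of its negative.

## 5. More than $N$ returns: every eigenvalue is determined

**Theorem 5.1.** Fix $\epsilon\in(0,1)$ and $\eta>0$, and let $k\ge N+\Delta_N$. W.h.p. every $\beta\in S_k$ satisfies one of the following:

1. $\|\beta-X_l\|\le\eta\epsilon^N/N$ or $\|\beta+X_l\|\le\eta\epsilon^N/N$ for some $l$;
2. $\|q\beta\|\le\epsilon^N$ for some integer $1\le q\le1/(1-\epsilon)$.

For $\epsilon<1/2$ the second case simply says $\|\beta\|\le\epsilon^N$. Let $S_k^*$ be the set obtained from $S_k$ by deleting the points of the second kind. It is computed from the observed returns alone. By Lemma 2.1(3), w.h.p. no $X_l$ is of the second kind and the $2N$ points $\pm X_l$ are at mutual distance at least $N^{-4}$. **Thus $S_k^*$ consists of exactly $2N$ exponentially small clusters, one at each of the points $\pm X_l$.**

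To prove the theorem we freeze the leading digits of the eigenangles and keep the remaining digits random. We show that any given false candidate survives with very small probability. We then show that the identity of a surviving false candidate has small entropy. These two facts are compatible only if there is usually no survivor.

### 5.1 Freezing the leading digits

For $b\in\mathbb Z/Q\mathbb Z$, the **cell** $b$ is the arc $(b+[-\frac12,\frac12))/Q$. Write
$$X_l=(z_l+t_l)/Q,\qquad z_l\in\mathbb Z/Q\mathbb Z,\quad t_l\in[-\tfrac12,\tfrac12).$$
By Lemma 2.1(4), averaging $\varrho$ over cells, one variable at a time, changes it by at most $2\pi N^2/Q=o(1)$ in $L^1$. We therefore assume in this section that the $t_l$ are uniform and independent of each other and of $z$. This leaves the law of $z$ unchanged and preserves all statements that hold w.h.p.

Call $b$ **false** if
$$\|(b\pm z_l)/Q\|\ge\frac{\eta\epsilon^N}{2N}\quad\text{for all $l$ and both signs},\qquad \|qb/Q\|\ge\frac{\epsilon^N}2\quad\text{for }1\le q\le\frac1{1-\epsilon}.$$
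Since $1/Q=o(\epsilon^N/N)$, it suffices to prove that w.h.p. $S_k$ meets no false cell.

Let $\mathcal J=(T_0,2T_0]\cap\mathbb Z$ and $x=T_0\epsilon^N\sim N/4$. An integer $n\in\mathcal J$ **refutes** $b$ if $\|nb/Q\|>\epsilon/2+T_0/Q$. In that case $n\beta\notin I$ for every $\beta$ in the cell $b$.

### 5.2 Every false cell is refuted on average

**Proposition 5.1.** There is $\theta\in(0,1)$, depending only on $\epsilon$ and $\eta$, such that w.h.p. the vector $z$ satisfies, for all false $b$ simultaneously,
$$\sum_{n\in\mathcal J\text{ not refuting }b}\mathbb P(n\text{ is a return}\mid z)\le(1-\theta)x.\tag{5.1}$$

*Proof. Step 1: polynomial weights.* The conditional probability in (5.1) equals $\prod_l\psi_{n/Q}(nz_l/Q)$, where $\psi_s(y)=\mathbb P(y+st_1\in I)$. Here $s=n/Q$ lies between $\lambda^6/(2N)$ and $2\lambda^6/N$. The function $\psi_s$ is a $1/s$-Lipschitz trapezoid, and
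$$\int\psi_s=\epsilon,\qquad\int\psi_s^2=\epsilon-\frac s3,\qquad|\psi_s-\psi_{s'}|\le\frac{|s-s'|}{\max(s,s')}.$$

Cut $\mathcal J$ into $N^3$ intervals $\mathcal W$ of equal length. For each of them, Section 2.4 provides a polynomial $F_{\mathcal W}$ of degree at most $H$ with
$$\psi_{n/Q}\le F_{\mathcal W}\le\psi_{n/Q}+3N^{-3}\qquad(n\in\mathcal W).$$
The density $f_{\mathcal W}=F_{\mathcal W}/\int F_{\mathcal W}$ is admissible, and
$$1\le\int f_{\mathcal W}^2\le\epsilon^{-1}(1-c\lambda^6/N).\tag{5.2}$$

*Step 2: Fourier coefficients.* On $\Gamma=\mathbb Z/Q\mathbb Z$ put
$$a_i^{\mathcal W}(m)=\frac1{|\mathcal W|}\sum_{n\in\mathcal W}\mathrm e(-nm/Q)\prod_{l\le i}f_{\mathcal W}(nz_l/Q).$$
These functions satisfy (4.2). Identifying $m$ with its representative of least absolute value, we have
$$|a_0^{\mathcal W}(m)|\le\min(1,N^4/|m|).\tag{5.3}$$
We apply Proposition 4.1 with $M=1$, $j=N$, $\Sigma=\{|m|\le e^{w}\}$ and $p=2N/Q$. Condition (4.1) follows from Lemma 2.1(3), because $Q$ is prime. By (4.1), the probability that $z$ is not spread is at most $p|\Sigma\times\Xi_N|^2=o(1)$.

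Since $0<n<Q$ and $2H<Q$, the average of $f_{\mathcal W}(nb/Q)^2$ over $b\in\Gamma$ is $\int f_{\mathcal W}^2$. Parseval's identity, Lemma 2.1(1) and (5.2) give
$$p\,\mathbb E\sum_m|a_i^{\mathcal W}(m)|^2\le\frac{2N}{|\mathcal W|}\Big(\int f_{\mathcal W}^2\Big)^i\le9N^3e^{-c\lambda^6}.$$
By Markov's inequality, w.h.p. (b) holds for all $i$ and $\mathcal W$. Since $N^3e^{-\lambda^4}\to0$, we conclude that w.h.p.
$$z\text{ is spread and }\ \|a_N^{\mathcal W}-\tilde a_N^{\mathcal W}\|_\infty\le N^{-20}\ \text{ for every }\mathcal W.\tag{5.4}$$

*Step 3: a limiting measure.* We show that (5.4) implies (5.1) for some $\theta>0$ and all large $N$. Consider the positive measure on $\mathbb T$
$$\nu=\frac1{T_0}\sum_{\mathcal W}\sum_{n\in\mathcal W}\Big(\prod_{l}f_{\mathcal W}(nz_l/Q)\Big)\delta_{nb/Q}.$$
Its Fourier coefficient $\hat\nu(h)$ is the average over $\mathcal W$ of $a_N^{\mathcal W}(hb)$. In particular its mass is $1+o(1)$. The left side of (5.1) is at most $(1+o(1))\,x\,\nu(\{\|y\|\le\epsilon/2+T_0/Q\})$.

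If no $\theta$ works, there is thus a sequence $N\to\infty$, with $z$ satisfying (5.4) and $b$ false, along which $\nu$ converges weakly to a probability measure $\nu_\infty$ supported on $I$.

Say that an integer $h$ is *represented* along a subsequence if, along it,
$$hb=m_0+\xi\cdot z\pmod Q,\qquad m_0=O(N^4),\quad\|\xi\|_1=O(1).$$
If $\hat\nu_\infty(h)\ne0$, then $\max_{\mathcal W}|\tilde a_N^{\mathcal W}(hb)|$ stays bounded away from zero. Each of these values is a single product $c_\xi a_0^{\mathcal W}(m_0)$, so $h$ is represented, by (2.1) and (5.3).

As $\nu_\infty$ is not Lebesgue measure, some positive integer is represented. Let $q$ be the least positive integer represented along some subsequence. Pass to that subsequence and write $qb=m_0+\xi\cdot z$. Represented integers form a group, so $\hat\nu_\infty$ vanishes outside $q\mathbb Z$.

*Step 4: identification of the limit.* For each fixed $h$, the pair $(hm_0,h\xi)$ eventually belongs to $\Sigma\times\Xi_N$. Hence (5.4) and (2.1) give, with $Y$ uniform on $I^N$,
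$$\hat\nu(hq)=\mathbb E\,\mathrm e(-h\,\xi\cdot Y)\cdot\frac1{T_0}\sum_{n\in\mathcal J}\mathrm e(-hnm_0/Q)+o(1).$$
Pass to a further subsequence on which the list of nonzero entries of $\xi$ is constant and $T_0m_0/Q\to\sigma\in[-\infty,\infty]$. Since $m_0/Q\to0$, for $n$ uniform in $\mathcal J$ the point $nm_0/Q$ converges in law to a random $y\in\mathbb T$. If $\sigma$ is finite, $y$ is $\sigma$ times a uniform variable on $[1,2]$, reduced modulo one. Otherwise $y$ is uniform on $\mathbb T$.

Comparing Fourier coefficients, $\nu_\infty$ is the law of a uniformly chosen solution $V$ of $qV=y+\xi\cdot Y$, with $y$ independent of $Y$. As $V\in I$ almost surely, Lemma 3.1 leaves two cases.

- We have $q=\|\xi\|_1=1$ and $y=0$ almost surely. Then $\sigma=0$, so $\|(b\pm z_l)/Q\|=o(1/T_0)=o(\epsilon^N/N)$ for some $l$ and some sign.
- We have $\xi=0$ and $q\le1/(1-\epsilon)$. Then $y$ is not uniform, since $V$ is not. So $\sigma$ is finite and $\|qb/Q\|=O(1/T_0)=o(\epsilon^N)$.

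Both cases contradict the assumption that $b$ is false. $\square$

### 5.3 The entropy of a false candidate

We use two standard facts about a vector $t$ of $N$ independent variables; see [14] for background.

First, two events $\Omega_0,\Omega_1$ at Hamming distance at least $d$ satisfy
$$\mathbb P(\Omega_0)\,\mathbb P(\Omega_1)\le e^{-d^2/N}.\tag{5.5}$$
Indeed, if $\mu$ is the mean distance to $\Omega_0$, McDiarmid's inequality bounds the two factors by $e^{-2\mu^2/N}$ and $e^{-2(d-\mu)_+^2/N}$.

Second, if $Z$ is a finitely valued function of $t$ and the indices are partitioned into blocks $B$, then Shannon entropy satisfies the Han-type inequality
$$\operatorname{Ent}(Z)\le\sum_B\operatorname{Ent}\big(Z\mid (t_l)_{l\notin B}\big).\tag{5.6}$$
To see this, expand the mutual information between $Z$ and $t$ by the chain rule. By independence, conditioning each term on the later blocks as well can only increase it.

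*Proof of Theorem 5.1.* The sets $S_k$ decrease with $k$, so we may take $k=N+M_*\lambda^{28}$. Let $\mathcal G$ be the event that:

- every set of $k_0$ returns in $[1,T]$ is flat;
- fewer than $D=\lambda^7$ returns are marginal for each $l$;
- $2T_0\le n_k\le T$, and $\mathcal J$ contains at least $(1-\theta/4)x$ returns.

By Proposition 4.2 and Lemmas 3.3 and 3.4, $\mathbb P(\mathcal G)\to1$. So w.h.p. $z$ satisfies both the conclusion of Proposition 5.1 and $\mathbb P(\mathcal G\mid z)\ge1-\theta/4$. Fix such a $z$. Probabilities and entropies now refer to $t$ alone.

If $\mathcal G$ holds and $S_k$ meets a false cell, let $Z$ be the first such cell in some fixed order. Otherwise let $Z=*$. We must show that $\mathbb P(Z\ne*)\to0$, uniformly in $z$.

*Lower bound for the entropy.* Fix a false $b$. By (5.1) and Markov's inequality, with probability at least $\theta/2$ there are at most $(1-\theta/2)x$ returns in $\mathcal J$ that do not refute $b$. Therefore the event
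$$\Omega_1=\mathcal G\cap\{\text{at least $\theta x/4$ returns refute }b\}$$
has probability at least $\theta/4$. On $\Omega_0=\{Z=b\}$ no return refutes $b$, because all returns in $\mathcal J$ are among the first $k$.

Changing $t_l$ moves $nX_l$ by less than $T/Q$ for $n\le T$. It can therefore destroy only returns that are marginal for $l$. To go from $\Omega_1$ to $\Omega_0$ one must thus change at least $\theta x/(4D)$ coordinates. By (5.5), $\mathbb P(Z=b)\le e^{-cN/\lambda^{14}}$ for every false $b$, and so
$$\operatorname{Ent}(Z)\ge\mathbb P(Z\ne*)\,\frac{cN}{\lambda^{14}}.\tag{5.7}$$

*Upper bound for the entropy.* Partition the indices into at most $2N/(M_*\lambda^{21})$ blocks of size at most $M_*\lambda^{21}$. Take a block $B$ and fix $(t_l)_{l\notin B}$. Call an integer *stable* if it is a return for all values of $(t_l)_{l\in B}$.

Consider any value of $(t_l)_{l\in B}$ for which $\mathcal G$ holds. (If there is none, $Z$ is constant.) At most $|B|D\le k-N$ of the first $k$ returns are marginal for some $l\in B$. The others, at least $N$ in number, are stable. Hence the set $A$ of the $k_0$ smallest stable integers exists, is contained in $\{n_1,\dots,n_k\}$, and is flat. In particular $S_k\subset S(A)$. **The set $A$ does not depend on $(t_l)_{l\in B}$.**

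Every cell meeting $S(A)$ contains an interval of length $N^{-4}/T$ from the set in (4.4). So $S(A)$ meets at most
$$2N^4T\epsilon^{k_0}=e^{O(M_*\lambda^6)}$$
cells, and $Z$ is one of these cells or $*$. Each term of (5.6) is therefore $O(M_*\lambda^6)$, and
$$\operatorname{Ent}(Z)=O(N/\lambda^{15}).$$
Comparison with (5.7) gives $\mathbb P(Z\ne*)=O(1/\lambda)$. $\square$

## 6. Forecasting the next return

A *forecast of size $L$* is a map assigning to $\{n_1,\dots,n_k\}$ a set of at most $L$ integers. It succeeds if this set contains $n_{k+1}$.

**Theorem 6.1.** Fix $\epsilon\in(0,1)$ and $\gamma>0$.

1. If $N+\Delta_N\le k\le3N/2$, there is a forecast of size $e^{\gamma N}$ that succeeds w.h.p.
2. If $\epsilon<1/e$, $\gamma<\ln(1/\epsilon)-1$ and $k\le N-\Delta_N$, every forecast of size $e^{\gamma N}$ fails w.h.p.

*Proof.* (1) List the integers $1\le n\le T$ such that $\|n\beta\|\le\epsilon/2+2\eta$ for all $\beta\in S_k^*$. By Theorem 5.1, w.h.p. the list contains every return up to $T$. By Lemma 3.3 these include $n_{k+1}$.

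W.h.p. $S_k^*$ contains every $X_l$, so each listed $n$ satisfies $\|nX_l\|\le\epsilon/2+2\eta$ for all $l$. By Lemma 2.1(1), the expected number of such $n\le T$ is at most $2N(1+4\eta/\epsilon)^N$. Taking $\eta=\gamma\epsilon/8$, the list has size at most $e^{\gamma N}$ w.h.p. We discard it if it is longer.

(2) Choose $\gamma'\in(0,1/2)$ with $1+\gamma+\gamma'<\ln(1/\epsilon)$, and let $T'=\lfloor(1+\gamma')N\epsilon^{-N}\rfloor$. W.h.p. $\{n_1,\dots,n_{k+1}\}$ is a flat subset of $[1,T']$. By (4.3), a given flat set of size $k+1$ consists of returns with probability at most $2\epsilon^{(k+1)N}$. The success probability is therefore at most
$$o(1)+2\binom{T'}k e^{\gamma N}\epsilon^{(k+1)N}\le o(1)+2e^{(1+\gamma'+\gamma)N}\epsilon^N=o(1).\qquad\square$$

## 7. Conclusion and open questions

The width of the window governs how long one waits for a return. To leading order it has no effect on how many returns are needed to find the spectrum, which is one per eigenvalue. In the model with independent angles, Theorem 5.1 is a statement about simultaneous Diophantine approximation: the first $(1+o(1))N$ elements of a random Bohr set of rank $N$ and fixed radius determine its frequencies, up to sign and an exponentially small error.

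Several questions remain.

- The power of the logarithm in $\Delta_N$ has not been optimized, and we do not know the true width of the transition.
- Theorem 4.1 does not say that the first $(1-\delta)N$ returns are close in total variation to a memoryless process. It would be interesting to decide whether they are.
- We have not proved the second part of Theorem 6.1 for $\epsilon\ge1/e$.
- Computing $S_k$ directly takes exponential time. We do not know whether the reconstruction can be done efficiently.

## Appendix A. Proof of Proposition 4.1

The idea is that a large error can only be created when two smaller errors are superposed by a random shift. Raising the level therefore essentially squares the density of the level set. This is a form of the layered induction of Azar, Broder, Karlin and Upfal [12]. Squaring by random shifts also appears in the analysis of linear hashing [13].

Put $\Lambda=2H+1$, $\ell=M\lambda^5$ and $R=2\lambda$, and define the levels
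$$\tau_r=N^{-20}\Lambda^{(M+3)(r-R)}\qquad(0\le r\le R).$$
Then $\tau_0=e^{-O(M\lambda^2)}\ge\Lambda\kappa^w$. Let $d_i=a_i-\tilde a_i$. This function has finite support and depends only on $z_1,\dots,z_i$.

### A.1 Few steps are unlucky

Define
$$E_{i,r}=\{m:|d_i(m)|>\tau_r\},$$
$$C_{i,r}=\{m:\ m-hz_i\in E_{i-1,r}\text{ for at least two integers }h\in[-H,H]\}.$$
A point of $C_{i,r}$ is determined by two indices $h\ne h'$ and two points of $E_{i-1,r}$ whose difference is $(h-h')z_i$. By (4.1),
$$\mathbb E\big(|C_{i,r}|\ \big|\ z_1,\dots,z_{i-1}\big)\le\Lambda^2p\,|E_{i-1,r}|^2 .$$
Call step $i$ **lucky** if $|C_{i,r}|\le e^{\ell/10}p|E_{i-1,r}|^2$ for all $0\le r<R$. Given the past, a step is unlucky with probability at most $R\Lambda^2e^{-\ell/10}$. The probability of having at least $M$ unlucky steps is thus at most
$$\big(NR\Lambda^2e^{-\ell/10}\big)^M\le e^{-M^2\lambda^4}.$$

It remains to prove a deterministic statement: if (a) and (b) hold and fewer than $M$ steps are unlucky, then $\|d_j\|_\infty\le N^{-20}$. We assume these hypotheses from now on.

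### A.2 The recursion for the error

The difference $\sum_hc_h\tilde a_{i-1}(m-hz_i)-\tilde a_i(m)$ consists of terms $c_\xi a_0(m_0)$ in which $\xi$ has $w+1$ nonzero entries. By (a) there is at most one such term for each $h$. Therefore
$$\|d_0\|_\infty\le\tau_0,\qquad\Big|d_i(m)-\sum_hc_hd_{i-1}(m-hz_i)\Big|\le\tau_0.\tag{A.1}$$

Also by (a), $\|\tilde a_i\|_2^2\le|\Sigma||\Xi_i|=e^{O(M\lambda^4)}$, which is at most $e^{-\ell}/p$. Together with (b) and the bound $\|a_j\|_2\le\Lambda\|a_{j-1}\|_2$, this gives $p\|d_i\|_2^2\le4\Lambda^2e^{-\ell}$ for all $i\le j$. Hence
$$p\,|E_{i,0}|\le4\Lambda^2e^{-\ell}\tau_0^{-2}\le e^{-\ell/2}.\tag{A.2}$$

We prove that $\|d_{j'}\|_\infty\le N^{-20}$ by induction on $j'\le j$. The case $j'=0$ is in (A.1). Assume the bound for all indices below $j'$. Then (A.1) gives $\|d_i\|_\infty\le1$ for all $i\le j'$. Put
$$L_r=\max_{i\le j'}|E_{i,r}|.$$

### A.3 Tracing a large error backwards

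Let $r<R$, $i\le j'$ and $m\in E_{i,r+1}$. Starting from $m_i=m$, construct points $m_i,m_{i-1},\dots$ as follows. Stop at $m_u$ if $u=0$, or if step $u$ is lucky and $m_u\in C_{u,r}$. Otherwise choose $h_u\in[-H,H]$ maximizing $|d_{u-1}(m_u-hz_u)|$, and set $m_{u-1}=m_u-h_uz_u$.

Write $v_u=|d_u(m_u)|$. At a lucky step where we do not stop, all the values $|d_{u-1}(m_u-hz_u)|$ with $h\ne h_u$ are at most $\tau_r$. So (A.1) gives
$$v_u\le|c_{h_u}|\,v_{u-1}+\Lambda\tau_r\quad\text{(lucky step)},\qquad v_u\le\Lambda v_{u-1}+\Lambda\tau_r\quad\text{(unlucky step)}.$$

Suppose that the path stops at $u$, after passing through $g$ lucky steps with nonzero $h$. Iterating the two inequalities yields
$$\Lambda^{M+3}\tau_r=\tau_{r+1}<v_i\le\Lambda^M\big(\kappa^gv_u+N\Lambda\tau_r\big),$$
and therefore $\kappa^gv_u>\tau_0$. Since $\|d_0\|_\infty\le\tau_0$, we have $u\ge1$. Since $v_u\le1$ and $\tau_0\ge\kappa^w$, we have $g<w$.

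Consequently $m\in C_{u,r}+\xi\cdot z$ for some lucky $u\le j'$ and some $\xi\in[-H,H]^{j'}$ with at most $w+M$ nonzero entries. There are at most $(N\Lambda)^{w+M}=e^{O(M\lambda^4)}$ such vectors. It follows that
$$L_{r+1}\le N(N\Lambda)^{w+M}e^{\ell/10}pL_r^2\le e^{\ell/4}pL_r^2 .$$

The numbers $y_r=e^{\ell/4}pL_r$ thus satisfy $y_{r+1}\le y_r^2$, and $y_0\le e^{-1}$ by (A.2). Since $2^R\ge N^{\ln4}$ and $p\ge\epsilon^{2N}$,
$$L_R\le e^{-2^R}/p<1 .$$
So $E_{j',R}$ is empty, which means that $\|d_{j'}\|_\infty\le\tau_R=N^{-20}$. This completes the induction and the proof. $\square$
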